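# Exact Random Effect Calibration in Transfer Learning: What Two Source Models Force

Claude

*Autonomous unpublished manuscript*

## Abstract

The RECaST method transfers a source model to a target population by treating the ratio of their predictions as a Cauchy random effect. For linear models with centered Gaussian features, this ratio is exactly Cauchy. We ask which other feature distributions, and which other location-scale families, describe the ratio exactly for every target. One source model leaves great freedom, but two leave very little. With $p\ge3$ features, we prove that if two non-proportional sources have Cauchy random effects, then the feature vector is Gaussian up to a random scalar factor. No moment, density, symmetry or independence condition is assumed, and the conclusion is stable uniformly in $p$. We then allow arbitrary location-scale families with locally Hölder densities and classify all solutions. For $p\ge4$, the only new ones come from symmetric stable features of index $q\in(1,2)$, and the random effect is a ratio of independent stable variables. For $p=3$, the index can also exceed two.

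*Keywords:* Cauchy distribution, Characterization theorem, Model calibration, Stable distribution.

## 1 Introduction

A target population may supply enough data to estimate two parameters but far too few to refit a prediction model. The RECaST framework of Hickey et al. (2022) is designed for this situation. It multiplies the source prediction by a random effect, and learns the location and scale of that effect from target data. The Cauchy family is motivated by an exact identity: for linear models and standard Gaussian features, the ratio of the target prediction to the source prediction is Cauchy, whatever the two coefficient vectors may be.

Features are seldom Gaussian, so it is natural to ask when else such a reduction to two parameters is exact. Other features might also give Cauchy ratios, or they might call for a Student, logistic or some other family. A useful answer must cover more than one source, because refitting a source model changes its coefficients. The multivariate method of Hickey et al. (2024) already uses several sources on the same features, one for each outcome.

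We show that two sources are enough to settle the question. In the Cauchy case, they force the features to be Gaussian up to a scalar factor, which ratios cannot detect. For general families with locally Hölder densities, they force the random effect into a single one-parameter list of shapes, and we identify every corresponding feature distribution. For log-concave features with the origin inside their support, only the Cauchy shape survives.

It has long been known that one Cauchy ratio does not imply normality (Steck, 1958; Laha, 1959). Centered elliptical vectors have Cauchy ratios (Arnold and Brockett, 1992; see also Kent, 2023). Knight (1976) and Knight and Meyer (1976) characterize Cauchy laws by invariance of type under the whole projective group, a hypothesis that involves every denominator. Identities for sums of ratios are studied in Pillai and Meng (2016) and Liu (2026). With a single denominator, our question leads to vectors whose projections all have the same type, and these form a large class (Ferguson, 1962; Eaton, 1981). We know of no earlier characterization that uses only two denominators.

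Our proofs use the logarithmic transform from the geometry of $L_0$ (Kalton et al., 2007), and the closest earlier results belong to that subject. Kalton and Zymonopoulou (2011) show that embedding an $\ell_q$ sum of normed spaces in $L_s$ forces a summand to embed at a higher exponent. Koldobsky (2005, Theorem 4.21) gives a dimension obstruction when $q>2$. Both results start from a linear direct sum of normed spaces, and we adapt both ideas. Here neither convexity, nor the $\ell_q$ form, nor a linear decomposition is given. Deriving the $\ell_q$ form in the presence of unknown, possibly nonlinear location parameters is the main step.

That step is related to two classical theorems. Bohnenblust (1940) obtains $\ell_q$ norms from a given lattice structure. Auerbach et al. (1935) obtain ellipsoids from the linear equivalence of all planar sections, and Ivanov (2018) localizes their theorem to an open set of planes. Like Ivanov, we linearize a family of equivalences, but only the planes through two fixed lines are available to us.

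Section 2 formulates the problem and relates it to prediction coverage. Sections 3 and 4 treat Cauchy and general random effects, respectively. Section 5 gives examples showing the limits of the results, and Section 6 lists open questions. All proofs are in the Appendix.

## 2 Calibration Framework

Let $X\in\mathbb R^p$, $p\ge3$, be the target feature vector. We assume throughout that $P(a^\top X=0)=0$ for every $a\ne0$. For a source coefficient vector $b\ne0$ and a target coefficient vector $a$, the RECaST random effect is
$$\beta(a,b):=\frac{a^\top X}{b^\top X}.$$
Call $b$ *calibratable with law $F$* if, for every $a\notin\mathbb Rb$, there are $\delta(a)\in\mathbb R$ and $\gamma(a)>0$ such that
$$\beta(a,b)\overset d=\delta(a)+\gamma(a)W,\qquad W\sim F.\tag{1}$$
It is a *Cauchy source* if $F$ is Cauchy, and a *regular source* if $F$ has a locally Hölder continuous density. Sources are *distinct* if they are not proportional. The law $F$ may depend on the source. Restricting attention to targets close to the source would change nothing, because $\beta(b+\varepsilon a,b)=1+\varepsilon\beta(a,b)$.

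Condition (1) is exactly what valid two-parameter prediction requires. Suppose that we observe $n_T$ independent copies of $(X,Y)$ with $Y=a^\top X$. Response noise can be included as a coordinate of $X$ whose source coefficient is zero. Given estimators $\widehat\delta$ and $\widehat\gamma>0$, consider the prediction sets
$$\{(\widehat\delta+\widehat\gamma w)\,b^\top\widetilde X:\ s\le w\le t\}\tag{2}$$
for the response at a new feature vector $\widetilde X$.

**Lemma 1.** *Let $F$ be continuous. A source $b$ is calibratable with law $F$ if and only if there are estimators such that, for every $a\notin\mathbb Rb$ and all $s<t$, the coverage of (2) given the training data converges in probability to $F(t)-F(s)$ as $n_T\to\infty$.*

Our subject is therefore the marginal law of the random effect. The RECaST likelihood also treats this effect as independent of the source prediction and, for continuous responses, adds a separate Gaussian error. We make no claim about the coverage of the resulting posterior.

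Ratios depend on $X$ only through the random line $\mathbb RX$. Write $X\simeq X'$ if $\mathbb RX$ and $\mathbb RX'$ have the same law. Call $X$ *projectively Gaussian* if $X\simeq\mathcal N_p(0,\Sigma)$ for a positive definite $\Sigma$. Every centered elliptical vector satisfying our standing assumption has this property.

Fix $b_0\ne0$. When the expectations are finite, call
$$N(a):=\exp E\log|\beta(a,b_0)|,\qquad N(0):=0,$$
or any positive multiple of it, a *gauge* of $X$. Changing $b_0$ only changes the multiple. We have $N(ta)=|t|N(a)$ and
$$E\log|t+\beta(a,b)|=\log N(a+tb)-\log N(b).\tag{3}$$
For example, a symmetric $q$-stable vector with characteristic function $e^{-N(a)^q}$ has gauge $N$. The following uniqueness statement is standard.

**Lemma 2.** *If $E\log(1+|V|)<\infty$, then $t\mapsto E\log|t+V|$ determines the law of $V$. Two random vectors with the same gauge satisfy $X\simeq X'$.*

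## 3 Cauchy Random Effects

### 3.1 Exact Calibration

We will show that two sources split the gauge. Precisely, we obtain an exponent $q$, a basis $d_1,d_2$ of their span $\Pi$, and functions $m_1,m_2$ and $\kappa\ge0$ on $\mathbb R^p$ such that
$$N(c+xd_1+yd_2)^q=|x+m_1(c)|^q+|y+m_2(c)|^q+\kappa(c)^q\tag{4}$$
for all $c\in\mathbb R^p$ and $x,y\in\mathbb R$. This identity constrains each three-dimensional space containing $\Pi$ separately. The next lemma joins these spaces together, using the fact that $N$ comes from a probability law. When $N$ is a norm and $m_1,m_2$ are already known to be linear, it is essentially due to Kalton and Zymonopoulou (2011).

**Lemma 3.** *If a continuous gauge satisfies (4) with $1<q\le2$, then $m_1,m_2$ are linear, and $e^{-N^q}$ is the characteristic function of a symmetric $q$-stable vector $S$ with $X\simeq S$.*

This leads to a converse of Lemma 1 of Hickey et al. (2022).

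**Theorem 1.** *The following are equivalent.*

(i) *There are two distinct Cauchy sources.*

(ii) *Every source is a Cauchy source.*

(iii) *$X$ is projectively Gaussian.*

A source $b$ is Cauchy precisely when the vector of ratios with denominator $b^\top X$ is strictly $1$-stable. Thus Theorem 1 also says that a nondegenerate law which is strictly $1$-stable in two projective charts, with different hyperplanes at infinity, is an elliptical Cauchy law.

### 3.2 Approximate Calibration

Let $F_{\delta,\gamma}$ be the Cauchy distribution function with location $\delta$ and scale $\gamma$. The calibration error of a source, at its worst target, is
$$\Delta(b):=\sup_{a\notin\mathbb Rb}\ \inf_{\delta,\gamma}\ \sup_t\big|P\{\beta(a,b)\le t\}-F_{\delta,\gamma}(t)\big|.$$
Two sources control this error at all others, provided that their predictions both agree and disagree in sign with appreciable probability.

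**Theorem 2.** *For every $\tau\in(0,1/2]$ and $\eta>0$ there is an $\varepsilon>0$, independent of $p$ and of the law of $X$, with the following property. If*
$$\Delta(b_1)\le\varepsilon,\qquad\Delta(b_2)\le\varepsilon,\qquad\tau\le P\{\beta(b_2,b_1)<0\}\le1-\tau,$$
*then $\Delta(b)\le\eta$ for every source $b$.*

## 4 General Random Effects

### 4.1 Model and Classification

For $1<q<\infty$, let $\Lambda_q$ be the symmetric law determined by
$$E\log|t+W|=\ell_q(t):=q^{-1}\log(1+|t|^q).$$
For $q\le2$, it is the law of $S_2/S_1$, where $S_1,S_2$ are independent standard symmetric $q$-stable variables. In particular, $\Lambda_2$ is standard Cauchy. For $q>2$, it exists by (3) and the following theorem of Kalton et al. (2007, Corollary 4.3): *every norm on $\mathbb R^3$ is the gauge of a random vector.*

The main step is to show that no other shape is possible.

**Lemma 4.** *Suppose that $X$ is not projectively Gaussian and has distinct regular sources $b_1,b_2$. Then $X$ has a continuous gauge, and both sources are calibratable with law $\Lambda_q$ for the same $q\in(1,\infty)\setminus\{2\}$. Normalize $N(b_i)=1$, and let $\delta_i$ be the location function of $b_i$ in (1). Then*
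$$\delta_1(c+tb_2)=\delta_1(c),\qquad\delta_2(c+tb_1)=\delta_2(c)\tag{5}$$
*for all $c$ and $t$, and (4) holds with $d_i=b_i$ and $m_i=\delta_i$.*

**Theorem 3.** *There are two distinct regular sources if and only if one of the following holds.*

(i) *$X$ is projectively Gaussian.*

(ii) *For some $q\in(1,2)$ and invertible matrix $A$, $AX\simeq(S_1,S_2,S')$, where $S_1,S_2\in\mathbb R$ and $S'\in\mathbb R^{p-2}$ are independent and symmetric $q$-stable.*

(iii) *$p=3$ and, for some $q\in(2,\infty)$ and invertible matrix $A$, $AX$ has gauge $\|\cdot\|_q$.*

*Up to location and scale, the random effect law is $\Lambda_q$, with $q=2$ in case (i). In cases (ii) and (iii), the first two rows of $A$ may be taken proportional to the two sources.*

### 4.2 Consequences for Feature Distributions

Each of several mild conditions removes the non-Gaussian cases, and an intercept with integrable features removes all three.

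**Corollary 1.**

(a) *If $X$ is not projectively Gaussian, then any collection of distinct regular sources is linearly independent. Hence $p+1$ distinct regular sources force $X$ to be projectively Gaussian.*

(b) *If $X/\|X\|_2$ has a positive Hölder continuous density, then two distinct calibratable sources force $X$ to be projectively Gaussian, whatever their laws. This applies to every log-concave $X$ whose support contains the origin in its interior.*

(c) *If one coordinate of $X$ equals one and $E\|X\|_2<\infty$, then there are no two distinct regular sources.*

## 5 Examples

**One source is not enough.** Let $X=(1,Z)$, where $Z$ is spherically symmetric with no atom at zero. The first coordinate vector $e_1$ is calibratable, and $F$ is the marginal law of $Z$. This allows Gaussian, Student and many other random effects. If $Z$ instead has independent standard Cauchy coordinates, then $e_1$ is a Cauchy source. The squared gauge is $a_1^2+(|a_2|+\dots+|a_p|)^2$, which is not a quadratic form, so $X$ is not projectively Gaussian. This gauge appears in Kalton et al. (2007).

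**The number $p+1$ is sharp.** Let $X$ have independent standard symmetric $q$-stable coordinates, with $1<q<2$. All $p$ coordinate vectors are regular sources, and the gauge $\|\cdot\|_q$ is not Euclidean.

**Regularity cannot simply be dropped.** Let $X\in\mathbb R^3$ have gauge $\|\cdot\|_\infty$. Then
$$\|a+te_1\|_\infty=\max\{|t+a_1|,\max(|a_2|,|a_3|)\},\qquad\|a+t(1,1,1)\|_\infty=|t+\delta|+\gamma,$$
where $\delta$ is the midrange of the coordinates of $a$ and $\gamma$ is half their range. By (3) and Lemma 2, both sources are calibratable. By symmetry, so are all three axes and all four main diagonals of the cube. This gives seven distinct calibratable sources in dimension three, with two different random effect laws.

## 6 Concluding Remarks

The Gaussian identity behind RECaST is, up to a scalar factor, the only way to obtain an exactly Cauchy random effect for all targets and more than one source. Changing the family helps only for the special features in Theorem 3, and for at most $p$ sources.

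Two questions remain open. The proof of Theorem 2 uses compactness and gives no explicit relation between $\varepsilon$ and $\eta$. Also, we have not classified pairs of sources whose laws fail to have locally Hölder densities. Stable features with $q\le1$ and the cube example show that such a classification has further cases.

## Appendix A Proofs

We first record some consequences of (1). The law $F$ has no atoms. Since $\beta(-a,b)=-\beta(a,b)$, we have $-W\overset d=k+k'W$ for some $k'>0$. Comparing the shortest intervals of probability $1/2$ gives $k'=1$. We may therefore take $W$ to be symmetric about zero.

Put $\delta(tb)=t$ and $\gamma(tb)=0$. The parameters in (1) are unique, and
$$\delta(sa+tb)=s\delta(a)+t,\qquad\gamma(sa+tb)=|s|\gamma(a).\tag{6}$$
They are continuous off $\mathbb Rb$ by the convergence of types theorem, and hence everywhere by (6). We write $K_\varepsilon(t)=\varepsilon/\{\pi(t^2+\varepsilon^2)\}$ for the Poisson kernel.

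**Proof of Lemma 1.** Let $G$ be the distribution function of $\beta(a,b)$. The conditional coverage is $G(\widehat\delta+\widehat\gamma t)-G(\widehat\delta+\widehat\gamma s)$.

If (1) holds, choose the estimators to minimize, within $1/n_T$, the uniform distance to the empirical distribution function of the observed ratios. The Glivenko–Cantelli theorem gives the required convergence.

Conversely, pass to a subsequence along which convergence is almost sure for all rational $s<t$, and fix one realization. We obtain constants $\delta_n,\gamma_n$ such that $\{\beta(a,b)-\delta_n\}/\gamma_n$ converges in law to $F$. Convergence of types gives (1). ∎

**Proof of Lemma 2.** By Fubini's theorem, the convolution of $t\mapsto E\log|t+V|$ with $K_\varepsilon$ is $E\log|t+i\varepsilon+V|$. Its gradient in $(t,\varepsilon)$ gives the Stieltjes transform of $V$, which determines the law. By (3), the gauge therefore determines the law of every linear form in $X/(b_0^\top X)$. The Cramér–Wold theorem finishes the proof. ∎

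**Proof of Lemma 3.** Put $c^\circ=c-m_1(c)d_1-m_2(c)d_2$, so that $\kappa(c)=N(c^\circ)$. If $c\in\Pi$, then (4) gives $c^\circ=0$. Otherwise, homogeneity gives
$$N(xd_1+yd_2+zc^\circ)^q=|x|^q+|y|^q+|z|^q\kappa(c)^q.\tag{7}$$
Write $X_i=d_i^\top X$ and $Q=X_1^2+X_2^2$. By Lemma 2,
$$(X_1,X_2,c^{\circ\top}X)\simeq(S_1,S_2,\kappa(c)S_3),$$
where the $S_j$ are independent standard symmetric $q$-stable variables.

Let $T=|S_3|/(S_1^2+S_2^2)^{1/2}$. The pair $(S_1,S_2)$ has a bounded density, so its length has negative moments of every order below two. Hence $ET^s<\infty$ for $0<s<q$, and in particular for $s=1$. Symmetry now gives
$$E(X_i\,c^{\circ\top}X/Q)=0,\qquad E(X_iX_j/Q)=\tfrac12\mathbf 1\{i=j\}\qquad(i,j=1,2).$$
It follows that $m_i(c)=2E(X_i\,c^\top X/Q)$. Thus $m_i(c)$ and $c^\circ$ are linear in $c$.

For $0<s<q$ we also have
$$\kappa(c)^s=E\big|c^{\circ\top}X/\sqrt Q\big|^s\big/ET^s.$$
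The $s$th absolute power of a linear form is conditionally negative definite for $s\le2$. This property is preserved by expectations and pointwise limits, so it holds for $\kappa^q$, and then for $N^q=|m_1|^q+|m_2|^q+\kappa^q$. By the theorems of Schoenberg and Bochner, $e^{-N^q}$ is a characteristic function. Homogeneity makes its law symmetric $q$-stable, and Lemma 2 gives $X\simeq S$. ∎

**Proof of Theorem 1.** Lemma 1 of Hickey et al. (2022), applied to $\Sigma^{1/2}a$ and $\Sigma^{1/2}b$, shows that (iii) implies (ii). Clearly (ii) implies (i).

Let $b_1,b_2$ be distinct Cauchy sources. A Cauchy$(\delta,\gamma)$ variable $V$ satisfies $E\log|t+V|=\frac12\log\{(t+\delta)^2+\gamma^2\}$. Hence the gauge exists and is continuous. By (3), $t\mapsto N(a+tb_i)^2$ is a quadratic polynomial with leading coefficient $N(b_i)^2$. For fixed $c$, the function
$$N(c+xb_1+yb_2)^2-x^2N(b_1)^2-y^2N(b_2)^2$$
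is therefore affine in each variable, so it is a linear combination of $1,x,y,xy$.

Thus $\xi\mapsto N(c+\xi)^2$ is a quadratic polynomial on $\Pi$. Its leading part is $\lim_{\rho\to\infty}\rho^{-2}N(c+\rho\xi)^2=N(\xi)^2$, which is positive definite and independent of $c$. Completing the square in an orthonormal basis for this form gives (4) with $q=2$. Lemma 3 gives (iii). ∎

**Proof of Theorem 2.** Suppose that the assertion fails along a sequence $\varepsilon_n\to0$. Each counterexample has a pair $(a,b)$ whose ratio is at distance more than $\eta$ from the Cauchy family. Restrict the coefficient vectors to a space of dimension $d\in\{3,4\}$ containing $a,b,b_1,b_2$. Along a subsequence, $d$ is fixed.

We choose coordinates that prevent degeneration. Let $H$ be a complement of $\mathbb Rb_1$ in this space. Let $\sigma(c)$ be the length of a shortest interval carrying half the law of $\beta(c,b_1)$. The function $\sigma$ is absolutely homogeneous. It is bounded away from zero on the unit sphere of $H$, since otherwise some such ratio would have an atom.

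In the bounded set $\{c\in H:\sigma(c)=1\}$, choose $c_1,\dots,c_{d-1}$ whose absolute determinant is at least half the supremum. Replacing one of these vectors by $c/\sigma(c)$, with $c=\sum t_jc_j$, shows that
$$\sigma\Big(\sum_j t_jc_j\Big)\ge\tfrac12\max_j|t_j|.\tag{8}$$
Subtract multiples of $b_1$ from the $c_j$ so that each $\beta(c_j,b_1)$ lies in $[-1/2,1/2]$ with probability $1/2$. This does not change $\sigma$. In the basis $b_1,c_1,\dots,c_{d-1}$, the features may now be replaced by $(1,Z_n)$, where $Z_n$ has coordinates $\beta(c_j,b_1)$.

The Cauchy laws approximating these coordinates give $[-1/2,1/2]$ probability tending to $1/2$, so their parameters are bounded. Hence $Z_n$ is tight, and we may assume that $Z_n\Rightarrow Z$. Every nonzero linear form in $Z$ is a weak limit of Cauchy laws and is nondegenerate by (8), so it is Cauchy. Thus $(1,Z)$ satisfies the standing assumption and has $e_1$ as a Cauchy source.

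In these coordinates, scale $b_2$ and $b$ to unit length. Replace $a$ by a unit vector orthogonal to $b$ in their span, which changes $\beta(a,b)$ only by an affine map. Pass to a subsequence along which these three vectors converge. The continuous mapping theorem gives convergence in law of the ratios.

The sign condition shows that the limit of $b_2$ is not $\pm e_1$, and the bound on $\Delta(b_2)$ makes it a Cauchy source. By Theorem 1, the limit of $\beta(a,b)$ is Cauchy. Distribution functions converge uniformly to a continuous limit, which contradicts the choice of $(a,b)$. ∎

The proof of Lemma 4 rests on a linear functional equation, which we solve first. Let $g:(0,\infty)\to\mathbb R^2\setminus\{0\}$ be continuous. Let $\Gamma(t)\in\mathbb R\cup\{\infty\}$ be the first coordinate of $g(t)$ divided by the second. Consider continuous $U,V:(0,\infty)\to\mathbb R^2$ satisfying
$$\{U(y)-V(x)\}\cdot g(x/y)=0,\qquad x,y>0.\tag{9}$$

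**Lemma 5.** *Suppose that $\Gamma$ has distinct limits, in the projective line, at $0$ and $\infty$.*

(a) *Let $U_n,V_n$ be continuous. Suppose that, on each compact subset of $(0,\infty)^2$, we have $\{U_n(y)-V_n(x)\}\cdot g_n(x,y)=0$ for large $n$, with $g_n(x,y)\to g(x/y)$ uniformly. If the $U_n$ are uniformly bounded on $[1,2]$, then a subsequence of $(U_n,V_n)$ converges locally uniformly to a solution of (9). If the $U_n$ vanish on $[1,2]$, then on each compact set $U_n=V_n=0$ for large $n$.*

(b) *If (9) has a solution with $U$ nonconstant, then $M(\Gamma(t))=t^r$ for some $r>0$ and some real Möbius map $M$.*

**Proof of Lemma 5.** (a) Let $\mathcal T$ be the set of points at which $\Gamma$ is not locally constant. It is nonempty, and by continuity it has no isolated points.

Suppose that $U_n$ converges on a dense subset of an open set $I$, and let $x_0$ belong to the product set $I\mathcal T$. The dense subset contains $y_1,y_2$ with $\Gamma(x_0/y_1)\ne\Gamma(x_0/y_2)$. For $x$ near $x_0$ and large $n$, the equations
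$$V_n(x)\cdot g_n(x,y_j)=U_n(y_j)\cdot g_n(x,y_j),\qquad j=1,2,$$
form a uniformly invertible system for $V_n(x)$. Thus $V_n$ converges locally uniformly on $I\mathcal T$. Exchanging the roles of $U_n$ and $V_n$ shows that $U_n$ converges locally uniformly on $I\mathcal T\mathcal T^{-1}$.

The set $\mathcal T\mathcal T^{-1}$ is closed under inversion and accumulates at one, so it generates a dense subgroup of $(0,\infty)$. Iteration therefore reaches every point. To start it, take a subsequence along which $U_n$ converges at the rationals in $(1,2)$. The same linear systems propagate eventual vanishing, which proves the last statement.

(b) By (a), $\max_{[1,2]}|U|$ is a norm on the space of solutions, and its unit ball is compact. The space is therefore finite dimensional. Simultaneous dilation of the arguments acts on it as a continuous one-parameter group. Solutions are consequently smooth, and the generator is $(U,V)\mapsto(yU',xV')$.

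The generator annihilates the constant pairs $(w,w)$. The quotient by these pairs is nonzero, so its complexification contains an eigenvector. For a representative,
$$yU'=rU+w,\qquad xV'=rV+w,$$
with $r\in\mathbb C$ and $w\in\mathbb C^2$. Solving these equations and substituting in (9) gives
$$\{u_0-h(t)v_0\}\cdot g(t)=0,$$
where $u_0,v_0\in\mathbb C^2$ are not both zero, $h(t)=t^r$ if $r\ne0$, and $h(t)=\log t$ if $r=0$.

If $u_0,v_0$ were linearly dependent, a fixed nonzero vector would annihilate $g(t)$ on a dense set, and $\Gamma$ would be constant. They are therefore independent, and $h=(u_0\cdot g)/(v_0\cdot g)=M\circ\Gamma$ for a complex Möbius map $M$.

It follows that $h$ has distinct limits in the Riemann sphere at $0$ and $\infty$. This excludes the logarithm and purely imaginary $r$. The circle $M(\mathbb R\cup\{\infty\})$ then contains $0$, $1$ and $\infty$, so it is the real line. Hence $M$ and $r$ are real. Replacing $M$ by $1/M$ if necessary makes $r$ positive. ∎

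**Proof of Lemma 4.** Let $W_i,\delta_i,\gamma_i$ denote the objects in (1) for the source $b_i$.

*Step 1: the plane of the sources.* We have $\beta(b_2,b_1)=1/\beta(b_1,b_2)$, and both ratios have locally bounded densities. Hence
$$P(|W_i|>t)=O(1/t).\tag{10}$$
The function $L_i(t)=E\log|t+W_i|$ is therefore finite and even. It is also $C^1$. To see this near a given point, split the density with a smooth cutoff. The distant part contributes a smooth function. The derivative of the nearby contribution is a multiple of the Hilbert transform of a compactly supported Hölder function, which is continuous.

The gauge thus exists. Scale the sources so that $N(b_i)=1$, and scale the $W_i$ so that $\gamma_1(b_2)=\gamma_2(b_1)=1$. Off $\mathbb Rb_i$,
$$N=\gamma_i\exp L_i(\delta_i/\gamma_i).\tag{11}$$
These two formulas cover all nonzero vectors, so $N$ is continuous.

Identify $xb_1+yb_2\in\Pi$ with $(x,y)$, and let $N_0$ be the restriction of $N$ to $\Pi$. With $k_1=\delta_1(b_2)$ and $k_2=\delta_2(b_1)$, we have on $\Pi$
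$$(\delta_1,\gamma_1)=(x+k_1y,|y|),\qquad(\delta_2,\gamma_2)=(y+k_2x,|x|).$$
By (11), $N_0$ is $C^1$ away from zero. Its gradient does not vanish, by Euler's identity. Moreover, $N_0$ is invariant under
$$R_1(x,y)=(-x-2k_1y,\,y),\qquad R_2(x,y)=(x,\,-y-2k_2x).$$

The linear maps preserving $N_0$ form a compact group, so they preserve an inner product. For this inner product, $R_i$ is the reflection in $b_i^\perp$. Each of the conditions $k_1=0$ and $k_2=0$ is therefore equivalent to $b_1\perp b_2$. The symmetry $-R_i$ fixes $b_i$, so the derivative of $N_0$ at $b_i$ vanishes on $b_i^\perp$. In particular, $\nabla N_0(b_1)$ and $\nabla N_0(b_2)$ are linearly independent.

Set $g(t)=\nabla N_0(t,1)$. The associated $\Gamma$ is continuous on the whole projective line and satisfies $\Gamma(0)\ne\Gamma(\infty)$, as Lemma 5 requires.

*Step 2: a third dimension gives a nonconstant solution of (9).* Fix $c\notin\Pi$ and define the continuous maps
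$$\begin{aligned}
u(y)&=\big(\delta_1(c+yb_2)-k_1\gamma_1(c+yb_2),\ \ \gamma_1(c+yb_2)-y\big),\\
v(x)&=\big(\gamma_2(c+xb_1)-x,\ \ \delta_2(c+xb_1)-k_2\gamma_2(c+xb_1)\big).
\end{aligned}$$
The point $(x,y)+u(y)$ has the same values of $(\delta_1,\gamma_1)$ as $c+xb_1+yb_2$. The corresponding statement holds for $v$ and $(\delta_2,\gamma_2)$. Therefore
$$N_0\big((x,y)+u(y)\big)=N(c+xb_1+yb_2)=N_0\big((x,y)+v(x)\big).\tag{12}$$

By (6) and continuity, $u(y)=o(y)$ and $v(x)=o(x)$ at $+\infty$. Evaluating (12) at $(\rho x,\rho y)$ gives $\{u(\rho y)-v(\rho x)\}\cdot g_\rho(x,y)=0$, where
$$g_\rho(x,y)=\int_0^1\nabla N_0\Big((x,y)+\frac{su(\rho y)+(1-s)v(\rho x)}{\rho}\Big)\,ds\longrightarrow g(x/y)$$
locally uniformly on $(0,\infty)^2$ as $\rho\to\infty$.

Suppose that $D_n:=\max_{1\le y\le2}|u(\rho_ny)-u(\rho_n)|$ is positive for some sequence $\rho_n\to\infty$. Apply Lemma 5(a) to
$$U_n(y)=\frac{u(\rho_ny)-u(\rho_n)}{D_n},\qquad V_n(x)=\frac{v(\rho_nx)-u(\rho_n)}{D_n}.$$
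The limit has $U(1)=0$ and $\max_{[1,2]}|U|=1$, as required.

Otherwise, $u$ equals a constant $w=(w_1,w_2)$ for large arguments, and we derive a contradiction. By the last statement of Lemma 5(a), $v$ also equals $w$ for large arguments. Replacing $c$ by $c-w$ replaces $u(y)$ by $u(y-w_2)-w$ and $v(x)$ by $v(x-w_1)-w$. We may thus assume that $w=0$.

Let $y_*$ be the least number such that $u=0$ on $[y_*,\infty)$, and define $x_*$ likewise for $v$. Both are positive, because $\gamma_1$ and $\gamma_2$ are positive off $\Pi$. Choose $y_n\uparrow y_*$ with $u(y_n)\ne0$ and with $u(y_n)/|u(y_n)|$ converging to a unit vector $e$.

For $x\ge x_*$, equation (12) reads $N_0((x,y_n)+u(y_n))=N_0(x,y_n)$. Since $u(y_n)\to0$, it follows that $e\cdot g(x/y_*)=0$. So $\Gamma$ is constant on $[x_*/y_*,\infty)$. Exchanging the two variables shows that it is constant on $(0,x_*/y_*]$. This contradicts $\Gamma(0)\ne\Gamma(\infty)$.

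*Step 3: the shape of $N_0$.* Lemma 5(b) now gives $M(\Gamma(t))=t^r$ for $t\ge0$.

Suppose that $k_1\ne0$. Steps 1 and 2 apply equally to the pair $b_1,-b_2$, so $\Gamma$ is a real analytic local diffeomorphism away from $0$ and $\infty$. Invariance under $R_1$ gives $g(t)=R_1^\top g(-t-2k_1)$. Hence $\Gamma$ is a real analytic local diffeomorphism at $0$ as well. This forces $r=1$, and analytic continuation gives $M(\Gamma(t))=t$ on $\mathbb R$.

Consequently, $\nabla N_0(\xi)$ is parallel to $B\xi$ for an invertible matrix $B$. If $J$ is the coordinate rotation through a right angle, then the maps $e^{sJB}$ preserve $N_0$. They form a nontrivial one-parameter subgroup of the orthogonal group of Step 1, so they include all its rotations. Thus $N_0^2$ is a quadratic form. By Lemma 2 both sources are Cauchy, and Theorem 1 contradicts our hypothesis on $X$.

Hence $k_1=k_2=0$. Then $\Gamma(0)=0$ and $\Gamma(\infty)=\infty$, so $\Gamma(t)=\lambda t^r$ for $t>0$, with $\lambda\neq0$. Put $q=r+1$. Euler's identity gives $N_0(t,1)=(1+\lambda t^q)\,\partial_2N_0(t,1)$. Since $N_0$ is positive, $\lambda>0$, and
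$$\frac d{dt}\log N_0(t,1)=\frac{\lambda t^{q-1}}{1+\lambda t^q}.$$
Integrating, and using $N(b_i)=1$ and the reflections, gives $N_0=\|\cdot\|_q$. Theorem 1 again excludes $q=2$. By (11), $L_i=\ell_q$. Thus $W_i\sim\Lambda_q$ and $N^q=|\delta_i|^q+\gamma_i^q$ on $\mathbb R^p$.

*Step 4: the location functions.* For any $c,x,y$, we now have
$$|x+\delta_1(c+yb_2)|^q+\gamma_1(c+yb_2)^q=|y+\delta_2(c+xb_1)|^q+\gamma_2(c+xb_1)^q.$$
Subtract the same identity at $y=0$ and let $x\to\infty$. The left difference is
$$q\{\delta_1(c+yb_2)-\delta_1(c)\}x^{q-1}+o(x^{q-1}).$$
The right difference is $O(1+|\delta_2(c+xb_1)|^{q-1})$, which is $o(x^{q-1})$ because $k_2=0$. This proves the first identity in (5), and the second is symmetric.

Finally,
$$N^q-|\delta_1|^q-|\delta_2|^q=\gamma_1^q-|\delta_2|^q=\gamma_2^q-|\delta_1|^q$$
is invariant under translation by $\Pi$. Its value at $c$ therefore equals its value $N(c^\circ)^q$ at $c^\circ=c-\delta_1(c)b_1-\delta_2(c)b_2$. This is (4), with $\kappa(c)=N(c^\circ)$. ∎

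One more supporting result is needed for the case $q>2$ and for Corollary 1.

**Lemma 6.** *Let $1<q<\infty$ and $W\sim\Lambda_q$.*

(a) *$W$ has an everywhere positive, Hölder continuous density $f$.*

(b) *Suppose that $\Xi\in\mathbb R^2$ satisfies $\omega\cdot\Xi\overset d=\|\omega\|_qW$ for all $\omega$, and put*
$$I(\varepsilon)=E\,\frac{2\pi\varepsilon}{(\varepsilon^2+|\Xi|^2)^{3/2}}.$$
*As $\varepsilon\downarrow0$, $I(\varepsilon)\to\infty$ if $q<2$. If $q>2$, then $I(\varepsilon)=O(\varepsilon^\nu)$ and $P(|\Xi|\le\varepsilon)=O(\varepsilon^{2+\nu})$, where $\nu=\min(q-2,1/2)$ and the constants depend only on $q$.*

**Proof of Lemma 6.** The function $\ell_q'$ is absolutely continuous, with
$$\ell_q''(t)=|t|^{q-2}\,\frac{q-1-|t|^q}{(1+|t|^q)^2}.$$

(a) For $q\le2$, $f(t)=E\{|S_1|f_S(tS_1)\}$, where the stable density $f_S$ is bounded and Lipschitz. So $f$ is Hölder of every order below $q-1$. For $q>2$, both $\ell_q'$ and $\ell_q''$ are square integrable. The Fourier transform of $\ell_q'$ has modulus $\pi|\phi|$, where $\phi$ is the characteristic function of $W$. Hence $W$ has a density in the Sobolev space $H^1$, and this density is Hölder of order $1/2$.

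For positivity, fix $t$ and let $\lambda(s)$ be the tangent line to $s\mapsto\|(s,1)\|_q$ at $t$. By Hölder's inequality, $\ell_q-\log|\lambda|$ is positive except at $t$. Also, $(K_\varepsilon*\log|\lambda|)(t)=\log|\lambda(t+i\varepsilon)|\ge\ell_q(t)$. Therefore, for some $C_t>0$ and all small $\varepsilon$,
$$\tfrac12E\log\Big\{1+\frac{\varepsilon^2}{(t+W)^2}\Big\}=(K_\varepsilon*\ell_q)(t)-\ell_q(t)\ge\{K_\varepsilon*(\ell_q-\log|\lambda|)\}(t)\ge C_t\varepsilon.$$
The left side is $\pi f(-t)\varepsilon+o(\varepsilon)$, so $f(-t)>0$.

(b) We use the two identities
$$\frac{2\pi\varepsilon}{(\varepsilon^2+|z|^2)^{3/2}}=\int_{|\omega|=1}\operatorname{Re}(\varepsilon-i\omega\cdot z)^{-2}\,d\omega,\qquad\operatorname{Re}E(\varepsilon-iW)^{-2}=(K_\varepsilon*\ell_q'')(0).$$
The first follows by differentiating $\int(\varepsilon-i\omega\cdot z)^{-1}d\omega=2\pi(\varepsilon^2+|z|^2)^{-1/2}$ in $\varepsilon$. The second follows by differentiating $E\log|t+i\varepsilon+W|$ twice in $t$. Together they give
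$$I(\varepsilon)=\int_{|\omega|=1}\|\omega\|_q^{-2}\,\big(K_{\varepsilon/\|\omega\|_q}*\ell_q''\big)(0)\,d\omega.$$
If $q<2$, then $\ell_q''$ is bounded below and tends to $+\infty$ at zero, so $I(\varepsilon)\to\infty$. If $q>2$, then $|\ell_q''(t)|\le C|t|^\nu$, so $I(\varepsilon)=O(\varepsilon^\nu)$. Finally, $P(|\Xi|\le\varepsilon)\le\varepsilon^2I(\varepsilon)$. ∎

**Proof of Theorem 3.** For sufficiency, case (i) is covered by Theorem 1. In cases (ii) and (iii), the gauge of $AX$ satisfies
$$N(a+te_i)^q=|t+a_i|^qN(e_i)^q+N(a-a_ie_i)^q,\qquad i=1,2.$$
By (3) and Lemma 2, $e_1$ and $e_2$ are calibratable with law $\Lambda_q$. They are regular by Lemma 6(a).

For necessity, assume that (i) fails and apply Lemma 4. If $q<2$, Lemma 3 shows that $\delta_1,\delta_2$ are linear and that $X\simeq S$ with $S$ stable. Complete $b_1,b_2$ by a basis of $\ker\delta_1\cap\ker\delta_2$. In this basis, (4) factors the characteristic function of $S$ into three blocks, which is (ii). If $q>2$ and $p=3$, then (4) and homogeneity give (7), which is (iii).

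It remains to exclude $q>2$ when $p\ge4$. Put $Z=X/(b_1^\top X)$ and $Z_2=b_2^\top Z$. For $c\notin\Pi$, define
$$\Xi_c=\big(Z_2,\ c^{\circ\top}Z/\kappa(c)\big).$$
By (4), (5) and (6), this vector satisfies the hypothesis of Lemma 6(b).

Choose $s\in(0,1)$ with $1/s<1+\nu$. By (10), $E|Z|^s<\infty$, so the characteristic function
$$Ee^{ia^\top Z}=e^{i\delta_1(a)}\phi(\gamma_1(a))$$
is $s$-Hölder in $a$. Near zero, $\delta_1$ is its principal argument. By homogeneity, $\delta_1$ is $s$-Hölder on bounded sets.

Choose $c',c''$ linearly independent modulo $\Pi$, and put $c_\theta=c'\cos\theta+c''\sin\theta$. Consider the event
$$\mathcal A_\varepsilon=\{|Z_2|\le\varepsilon,\ |c'^\top Z|\le L,\ |c''^\top Z|\le L\}.$$
If $|Z_2|\le\varepsilon$ and $|c'^\top Z|>L$, then $|\beta(c',b_2)|>L/\varepsilon$, and similarly for $c''$. By (10), for small $\varepsilon$,
$$P(\mathcal A_\varepsilon)\ge f(0)\varepsilon-C\varepsilon/L,$$
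with $C$ independent of $L$. Fix $L$ so large that the right side is at least $f(0)\varepsilon/2$.

The random function $D(\theta)=c_\theta^\top Z-\delta_1(c_\theta)$ is continuous and satisfies $D(\theta+\pi)=-D(\theta)$, so it has a zero. On $\mathcal A_\varepsilon$, it is $s$-Hölder with a deterministic constant. Hence $|D(\theta)|\le C'\varepsilon$ at some point of a fixed grid of $O(\varepsilon^{-1/s})$ angles.

Now $c_\theta^{\circ\top}Z=D(\theta)-\delta_2(c_\theta)Z_2$, while $\delta_2(c_\theta)$ and $1/\kappa(c_\theta)$ are bounded. So $|\Xi_{c_\theta}|\le C''\varepsilon$ at that grid point. A union bound and Lemma 6(b) give
$$P(\mathcal A_\varepsilon)=O(\varepsilon^{2+\nu-1/s})=o(\varepsilon).$$
This contradicts $f(0)>0$. ∎

**Proof of Corollary 1.** (a) Let $b_1,\dots,b_k$ be distinct regular sources. Applying (5) to each pair and using (6) gives $\delta_i(\sum_jt_jb_j)=t_i$. A vanishing linear combination therefore has all coefficients zero.

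(b) Replace the length of $X$ by an independent variable with a smooth density compactly supported in $(0,\infty)$. The ratios do not change. The new vector has a compactly supported Hölder density that is positive on a spherical shell. Its two- and three-dimensional marginal densities, $f_2$ and $f_3$, are also compactly supported and Hölder.

Each nonconstant ratio has a density of the form $\int|z|f_2(z,tz)\,dz$, so every calibratable source is regular. If $X$ were not projectively Gaussian, Lemma 4 would apply with $q\ne2$. The vector $\Xi_c$, defined as in the preceding proof, would have a density of the form $\int z^2f_3(z,z\xi_1,z\xi_2)\,dz$. This density is bounded, continuous and positive at zero. Hence $I(\varepsilon)$ would have a finite positive limit, contrary to Lemma 6(b).

For a log-concave density $f_X$, the angular density is $\int_0^\infty r^{p-1}f_X(r\theta)\,dr$. When the origin is interior to the support, its $p$th root is the radial function of a convex body with the origin in its interior (Ball, 1988; Brazitikos et al., 2014, Section 2.5). It is therefore positive and Lipschitz.

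(c) Let $e$ be the coefficient vector of the intercept. If there were two distinct regular sources, one of them, say $b$, would not be proportional to $e$. By Theorem 3 and Lemma 6(a), $\beta(e,b)=1/(b^\top X)$ would have a continuous density that is positive at zero. This would give $E|b^\top X|=\infty$. ∎
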